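\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\FR}{\textup{FREGE}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\sq}{\operatorname{sq}}

\title{Improving on Two Connected Competitive Divisions of Chores:\\ Always Possible, and Frege-Complete with Unequal Earnings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divisible chores can have many competitive divisions of very different quality. We study how to improve on divisions that are already known, in the fixed-earnings (Fisher) model with finite positive linear disutilities. Call a division \emph{connected} if the graph joining each agent to the chores she does is connected. We show that whenever two connected competitive divisions have different prices, a third competitive division has a strictly smaller weighted geometric mean of disutilities than both.

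Our main result is that computing such a division exactly, given the two, is complete for the class of total search problems associated with Frege proofs. It is therefore hard for PLS, PPA and PPP at once, whereas finding an arbitrary competitive division lies in $\mathrm{PPAD}\cap\mathrm{PLS}$. Existence and the upper bound hold for all earnings. The hardness uses two earning levels with an exponentially large ratio, and we do not prove it for equal earnings.
\end{abstract}

\section{Introduction}

A group of $n$ agents must share $m$ divisible chores. Agent $i$ suffers disutility $d_{ij}>0$ per unit of chore $j$ and has to carry a share $e_i$ of the burden. A \emph{competitive division} attaches a payment to each chore so that, when every agent earns $e_i$ in her least painful way, all chores get done. Such divisions exist, and they are Pareto optimal and weighted envy-free~\cite{BMSY17,BS24}. With goods, all competitive divisions give the same utilities. With chores they do not, so it matters which one is chosen.

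Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM20} illustrate this with two agents of equal earnings, $d_{11}=d_{22}=1$ and $d_{12}=d_{21}=L>1$. The competitive allocations are
\[
\begin{bmatrix}1&\frac{L-1}{2L}\\[2pt]0&\frac{L+1}{2L}\end{bmatrix},\qquad
\begin{bmatrix}1&0\\[2pt]0&1\end{bmatrix},\qquad
\begin{bmatrix}\frac{L+1}{2L}&0\\[2pt]\frac{L-1}{2L}&1\end{bmatrix}.
\]
The geometric mean of the disutilities is $1$ for the middle one and $(L+1)/(2\sqrt L)$ for the other two. To exclude the poor divisions, they forbid all pairs with $d_{ij}$ above a threshold, and prove that existence then becomes NP-hard to decide. They also give conditions that restore existence, under which the exchange model is PPAD-hard.

With fixed earnings, their conditions split the instance into independent markets and ask only for an arbitrary equilibrium of each. That problem is now known to be CLS-complete~\cite{KMN26,LMT26}, where $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{FGHS23}. These results leave the original concern open: we hold some poor divisions and want a better one.
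\medskip

\noindent\textbf{Question 1.} Is there an easily checked condition on known competitive divisions that guarantees a better one?
\medskip

\noindent\textbf{Question 2.} When a better division is guaranteed, how hard is it to find?
\medskip

In each poor division above, the agents are linked through a shared chore. We show that this alone forces a better division to exist: two \emph{connected} competitive divisions with different prices are always beaten, in weighted geometric mean of disutilities, by a third.

Our main result answers Question 2 for this condition. Finding the third division is complete for the subclass of TFNP that corresponds to Frege proofs, which contains PLS, PPA and PPP~\cite{BB17,Tha24}. So improving a division does not reduce to finding one, unless all three classes collapse to CLS. The hardness concerns exact equilibria and, like that of~\cite{KMN26}, uses earnings $1$ and $2^k$ written in binary. In the hard instances the improvement is exponentially small.

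\subsection{Model and Notation}

An \emph{instance} consists of positive rationals $d_{ij}$ and $e_i$, for $i\in[n]$ and $j\in[m]$. We scale the earnings so that $\sum_ie_i=1$. A \emph{competitive division} is a pair $\langle p,X\rangle$ of prices $p\in\R^m_{>0}$ and an allocation $X\in\R^{n\times m}_{\ge0}$ such that
\begin{enumerate}
\item $X_{ij}>0$ only if $j$ minimizes $d_{ij}/p_j$,
\item $\sum_jp_jX_{ij}=e_i$ for every agent $i$, and
\item $\sum_iX_{ij}=1$ for every chore $j$.
\end{enumerate}
It is \emph{connected} if the bipartite graph with edges $\{(i,j):X_{ij}>0\}$ is connected. Its \emph{Nash disutility} is $\ND(X)=\prod_i(\sum_jd_{ij}X_{ij})^{e_i}$.

\begin{problem}\textbf{(Better Division)}\\
\textbf{Given:} An instance and two rational connected competitive divisions with different prices.\\
\textbf{Find:} A competitive division whose Nash disutility is strictly smaller than that of both.
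\end{problem}

Let $\gamma$ be the smallest positive payment $p_jX_{ij}$ in the two given divisions. Products with binary exponents are not known to be exactly comparable in polynomial time. For membership in TFNP we therefore compute each $\ln\ND$ to within $\gamma^2/100$, and accept a division if the computed improvement is at least $\gamma^2/16$. An accepted division is strictly better than both. Our hardness proof applies to every strictly better division, accepted or not.

\paragraph{The class \FR.} We use Thapen's definition~\cite{Tha24}. A polynomial-time \emph{Inspector} asks an \emph{Adversary} whether closed quantified Boolean formulas are true. The atoms of these formulas may be Boolean circuits. The Adversary may lie. A \emph{violation} is a set of at most three answers that breaks one of the following rules:
\begin{itemize}
\item an atom without variables has its actual value;
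\item the value of $\neg\varphi$, $\varphi\wedge\psi$ or $\varphi\vee\psi$ is the corresponding function of the values of $\varphi$ and $\psi$;
\item the value of $\forall x\varphi$ (or $\exists x\varphi$) is the conjunction (or disjunction) of those of $\varphi(0)$ and $\varphi(1)$.
\end{itemize}
A TFNP problem is in \FR\ if some Inspector always outputs a solution or a violation. Allowing only prenex queries gives the same class: if prenex forms break a connective rule, the Inspector instantiates their quantifiers one by one until she reaches a violation. The class contains PLS, PPA and PPP~\cite[Proposition 5.7, Theorems 5.9 and 5.10]{Tha24}. The Frege consistency problem of Beckmann and Buss~\cite{BB17} is complete for it~\cite[Section 9]{Tha24}.

We write $t^+=\max(t,0)$ and $|x|$ for the Euclidean norm. We use the following consequence of Farkas' lemma and Hoffman's bound~\cite{Hof52,Sch86}.

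\begin{fact}\label{hoffman}
For a rational system of linear inequalities of encoding length $L$ there is $H\le2^{\mathrm{poly}(L)}$ with the following property. Any point that violates each inequality by at most $\eta\le1/H$ is within distance $H\eta$ of a solution. If the system is known to be feasible, then $\eta$ may be arbitrary, the right-hand sides may be real, and $H$ depends only on the matrix.
\end{fact}

\subsection{Technical Overview}

\subsubsection{A Better Division Exists}

\begin{theorem}\label{exist}
For every input of Better Division, there is a competitive division whose Nash disutility is at most $\exp(-\gamma^2/8)$ times that of each given division.
\end{theorem}

Competitive prices are critical points of a potential $F$, which equals a constant minus $\ln\ND$ at these points. Connected divisions are strict local minima of $F$. Between two of them lies a mountain pass, where $F$ is higher and so $\ND$ is lower. We give a finite version of this argument that an Inspector can carry out.

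\subsubsection{Finding It is Frege-Complete}

\begin{theorem}\label{main}
Better Division is \FR-complete under polynomial-time many-one reductions. It remains hard when $n=m$ and, before scaling, every earning is $1$ or $2^k$, for one integer $k$ that depends on the instance.
\end{theorem}

Combining this with the containments above and with~\cite{Jer16} gives the following.

\begin{corollary}
Better Division, with earnings written in binary, is hard for PLS, PPA and PPP. Integer factoring reduces to it in randomized polynomial time.
\end{corollary}

The hardness proof has three parts.

\paragraph{From an Inspector to a grid.} We represent formulas by long words over a fixed finite group. An Inspector who never found a solution would let us rewrite a nontrivial group element into the identity by local moves. Drawing the moves gives an exponentially large labelled grid, in which every inconsistent square identifies a solution.

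\paragraph{From the grid to a mountain pass.} Take a thickened tree whose edges are $64$ parallel tubes. Each row of the grid tells us how to braid the tubes. Running through the rows deforms the tree into a disconnected set, and the deformation is regular except over inconsistent squares. We build a function that decreases forward in time inside the set and backward in time outside it, with a local minimum in each of two final components. It has further critical points, but those that do not reveal an inconsistent square lie \emph{below} the higher minimum. They will correspond to divisions that are no improvement.

\paragraph{From the function to a market.} We convert the function into a quadratic program and then into a market potential. A reduction that only preserves critical points is not enough. Values must be preserved, both minima must remain explicitly known, and no stray critical point may appear next to the higher minimum, since it could be an easy solution. We isolate an invariant that guarantees all three properties.

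\subsection{Further Related Work}

Bogomolnaia et al.~\cite{BMSY17} characterize competitive divisions as critical points of the Nash product. They can be enumerated in polynomial time when $n$ or $m$ is constant~\cite{BS24}, and one of them can be approximated efficiently~\cite{BCM22,CGMM22}. Our potential is the dual Eisenberg--Gale objective of~\cite{CKMN24} in logarithmic prices; see also~\cite{CJS24}. Its local minima are related to stability and to the minimum pain per buck graph in~\cite{CKMN25}. Theorem~\ref{exist} applies the mountain pass principle~\cite{AR73} to this potential. Our proof uses price updates like those of~\cite{CGMM22} and an induction modelled on Newman's lemma~\cite{New42}.

The closest results are the CLS-completeness theorems of Liu et al.~\cite{LMT26} and of Kroer, Mehta and Nan~\cite{KMN26}. Section~\ref{market} uses the maximum--minimum gadget of the former and the encoding of difference constraints of the latter. Approximating a square by repeated folding goes back to~\cite{Zad73,Yar17}. Simulating a circuit by an objective with rapidly decreasing weights follows Fearnley et al.~\cite{FGHS24}.

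Our words are those of Ben-Or and Cleve~\cite{BC92}, which build on Barrington's theorem~\cite{Bar89}. The commutator calculations are the classical ones for Steinberg groups~\cite{Mil71}. A different noncommutative description of Frege proofs appears in~\cite{LTW18}.

\paragraph{Organization of the Paper.} Section~\ref{sec:exist} proves Theorem~\ref{exist} and membership in \FR. Section~\ref{sec:grid} shows that the grid problem is \FR-hard. Section~\ref{sec:hard} reduces it to Better Division.

\section{Existence of a Better Division}\label{sec:exist}

\subsection{The Potential}

For $y\in\R^m$, let $\|y\|=\max_jy_j-\min_jy_j$ and
\[
F(y)=\sum_ie_i\max_j(y_j-\ln d_{ij})-\ln\sum_j\exp(y_j),\qquad p_j(y)=\frac{\exp(y_j)}{\sum_k\exp(y_k)} .
\]
Adding a constant to all coordinates changes none of these. If $M_i$ is the set of chores attaining agent $i$'s maximum, the directional derivative of $F$ is
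\[
F'(y;v)=\sum_ie_i\max_{j\in M_i}v_j-p(y)\cdot v .
\]

\begin{lemma}\label{potential}
\begin{enumerate}
\item[(a)] We have $|F(y)-F(y')|\le\|y-y'\|$. On the segment from $y$ to $y'$, $F$ is at most $\max(F(y),F(y'))+\|y-y'\|^2/32$.
\item[(b)] If $\langle p,X\rangle$ is competitive and $y=\ln p$, then $F'(y;v)\ge0$ for all $v$, and $F(y)=\sum_ie_i\ln e_i-\ln\ND(X)$.
\item[(c)] If moreover the division is connected and its positive payments are at least $\gamma$, then $F(y+v)\ge F(y)+\gamma\|v\|-\|v\|^2/8$ for all $v$.
\item[(d)] If $F'(y;v)>0$ for all non-constant $v$, then there is a connected competitive division with prices $p(y)$. It can be computed in polynomial time from $p(y)$ when $p(y)$ is rational.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When $v$ is added to $y$, each of the two terms of $F$ changes by an amount between $\min_jv_j$ and $\max_jv_j$. The first term is convex. The second derivative of $\ln\sum_j\exp(y_j)$ along $v$ is a variance of the numbers $v_j$, so it is at most $\|v\|^2/4$. Both claims follow, as does
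\begin{equation}\label{weakconvex}
F(y+v)\ge F(y)+F'(y;v)-\|v\|^2/8 .
\end{equation}

(b) The prices sum to $1$, and agent $i$ has disutility $e_i\min_jd_{ij}/p_j$. This gives the value of $F$. Also
$F'(y;v)=\sum_{i,j}p_jX_{ij}(\max_{k\in M_i}v_k-v_j)$, and every summand is nonnegative.

(c) In this sum, agent $i$ contributes at least $\gamma$ times the range of $v$ on her own chores. By connectivity these ranges add up to at least $\|v\|$. Now apply~\eqref{weakconvex}.

(d) Let $\Delta_i$ be the simplex of nonnegative vectors with sum $e_i$ supported on $M_i$. The hypothesis says that $p(y)$ lies in the interior of $\sum_i\Delta_i$, relative to the hyperplane of vectors with sum $1$. The relative interior of a sum is the sum of the relative interiors. So there are equilibrium payments that are positive on every pair with $j\in M_i$, and linear programming finds them. If the chores of some component formed a proper subset $J$, then $F'(y;\mathbf 1_J)=-F'(y;-\mathbf 1_J)$, contrary to the hypothesis.
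\end{proof}

\subsection{Descending to a Mountain Pass}

Let $\ba,\bb$ be the logarithms of the two given price vectors, shifted to have first coordinate $0$ and named so that $F(\ba)\ge F(\bb)$. Put $\mu=\gamma^2$. By Lemma~\ref{potential}(c), $\|\bb-\ba\|>4\gamma$, and
\begin{equation}\label{shell}
\gamma\le\|y-\ba\|\le4\gamma\quad\Longrightarrow\quad F(y)\ge F(\ba)+\mu/2 .
\end{equation}

Let $\Delta$ be a polynomially bounded integer with $\Delta\ge\ln(\max d_{ij}/\min d_{ij})$. Every chore is done by someone, so $\|\ba\|,\|\bb\|\le\Delta$. Let $\delta=2^{-\mathrm{poly}}$ be sufficiently small, let $\rho=\delta^2/8$, and define
\[
Y=\{y\in\rho\mathbb Z^m:\ y_1=0,\ \|y\|\le\Delta+2\}.
\]

\begin{lemma}\label{step}
Given $y\in Y$, one can compute in polynomial time either a point $y'\in Y$ with $\|y'-y\|\le\delta$ and $F(y')\le F(y)-\delta^2$, or a competitive division with $\|\ln p-y\|\le\mu/16$.
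\end{lemma}

\begin{proof}
Compute a set $T$ of pairs $(i,j)$ that contains all pairs for which $y_j-\ln d_{ij}$ is within $\delta$ of agent $i$'s maximum, and no pair for which it is more than $2\delta$ away. For a set $J$ of chores, let $e(J)$ be the total earning of its neighbours in $T$, and let $p(J)=\sum_{j\in J}p_j(y)$. Convexity of $\ln\sum_j\exp(y_j)$ gives
\[
F(y+\delta\mathbf 1_J)\le F(y)-\delta\,(p(J)-e(J)).
\]
If $\|y\|>\Delta+1$, let $J$ consist of one cheapest chore. Then $e(J)=0$ and $p(J)\ge\exp(-\Delta-2)/m\ge\delta$, and the step does not increase $\|y\|$. Otherwise run a maximum flow algorithm with approximate prices. If it finds $J$ with $p(J)-e(J)\ge\delta$, take that step. In both cases, shifting the first coordinate back to $0$ gives $y'\in Y$.

In the remaining case there is a flow $f$ on $T$ of value at least $1-2\delta$ that respects the capacities $e_i$ and $p_j(y)$. Consider the linear system in $(p,u,f)$
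\[
p_j\le d_{ij}u_i\ \text{ with equality on }T,\qquad f\ge0\ \text{ with equality off }T,\qquad \sum_jf_{ij}=e_i,\qquad\sum_if_{ij}=p_j .
\]
The flow, together with $p=p(y)$ and $u_i=\max_jp_j(y)/d_{ij}$, violates it by at most $4\delta$. By Fact~\ref{hoffman} it has a solution with $p$ within $2^{\mathrm{poly}}\delta$ of $p(y)$, where the polynomial does not depend on $\delta$. Linear programming finds such a solution. Since $p_j(y)\ge\exp(-\Delta-2)/m$, for small $\delta$ we have $p>0$ and $\|\ln p-y\|\le\mu/16$. The allocation $X_{ij}=f_{ij}/p_j$ is competitive at these prices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
Let $\tilde F(y)\in\rho\mathbb Z$ be a polynomial-time approximation of $F(y)-F(\ba)$ with error at most $\rho$. Call $y\in Y$ \emph{low} if $\tilde F(y)\le\mu/4$. By~\eqref{shell}, a low point is either \emph{inner}, with $\|y-\ba\|<\gamma$, or \emph{outer}, with $\|y-\ba\|>4\gamma$. Call $y$ \emph{final} if it is not low and Lemma~\ref{step} returns a division. That division has potential at least $F(\ba)+\mu/4-\rho-\mu/16\ge F(\ba)+\mu/8$. By Lemma~\ref{potential}(b), it suffices to find a final point.

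Put $D(y)=y$ if $y$ is low or final. Otherwise let $D(y)$ be the point $y'$ of Lemma~\ref{step}, so that $\tilde F(D(y))<\tilde F(y)$. Colour $y$ red if iterating $D$ leads to a low inner point, and blue otherwise. We use only two facts about the colouring:
\begin{equation}\label{colour}
\text{$y$ and $D(y)$ have the same colour;}\qquad\text{a low point is red exactly when it is inner.}
\end{equation}

A \emph{split pair} consists of points $y,y'\in Y$ of different colours with $\|y-y'\|\le2\rho$. Its \emph{height} is $\max(\tilde F(y),\tilde F(y'))$. Given two points of different colours, subdivide the segment between them finely and round all coordinates down to multiples of $\rho$. The rounded points lie in $Y$, and binary search finds a split pair within distance $\rho$ of the segment. The roundings of $\ba$ and $\bb$ are low and have different colours, so a split pair exists.

Take a split pair $y,y'$ of least height $t$, and suppose that neither point is final.

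If one of them, say $y'$, is low, then $F(y)-F(\ba)\le\mu/4+3\rho$. Hence $D(y)$ is low, whether or not $y$ is. The low points $D(y)$ and $y'$ are at distance at most $\delta+2\rho<3\gamma$, so both are inner or both are outer. This contradicts~\eqref{colour}.

If neither is low, then $D(y)$ and $D(y')$ have different colours and are at distance at most $4\delta$. By Lemma~\ref{potential}(a), binary search between them gives a split pair of height at most $t+3\rho-\delta^2+\delta^2/2<t$. This contradicts the choice of $t$.
\end{proof}

\subsection{An Inspector for Better Division}

\begin{lemma}\label{member}
Better Division belongs to \FR.
\end{lemma}

\begin{proof}
Unless she meets a violation, the Inspector can extract a witness from an affirmed existential formula, bit by bit. She can likewise make the Adversary deny any instance of a denied one. Let $R_0(y,z)$ say that $z=D(y)$, and let $R_k(y,z)$ be
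\[
\exists w\,\forall u,v\ \big[(u,v)\in\{(y,w),(w,z)\}\rightarrow R_{k-1}(u,v)\big],
\]
with variables ranging over $Y$. Consider the following statements about the Adversary's answers.
\begin{enumerate}
\item $\exists z\,R_k(y,z)$ is affirmed, and its extracted witness $D_k(y)$ is the only $z$ for which $R_k(y,z)$ is affirmed. Also $D_0=D$, and $D_k(y)=D_{k-1}(D_{k-1}(y))$ for $k\ge1$.
\item $D_k(D(y))=D(D_k(y))$, and $D(y)=y$ implies $D_k(y)=y$.
\item Either $D_k(y)$ is a fixed point of $D$, or $\tilde F(D_k(y))\le\tilde F(y)-2^k\rho$.
\end{enumerate}
Each instance at level $k$ follows from boundedly many instances at level $k-1$, after the outer quantifiers of $R_k$ are instantiated. So polynomially many queries turn a counterexample at level $k$ into a violation or a counterexample at level $k-1$. A counterexample at level $0$ gives a violation. The Inspector may thus assume the three statements wherever she uses them.

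Choose a polynomial $K$ such that $2^K\rho$ exceeds the range of $\tilde F$. Call $y$ red if the Adversary affirms that $R_K(y,z)$ holds for some low inner $z$. The three statements imply~\eqref{colour}.

The Inspector finds one split pair by binary search. She then uses binary search on $t\in\rho\mathbb Z$ to find a value for which ``some split pair has height at most $t$'' is affirmed, while the same formula for $t-\rho$ is denied. She extracts a witness. If it contains a final point, Lemma~\ref{step} gives an accepted solution. Otherwise the proof of Theorem~\ref{exist} produces, in polynomial time, a failure of~\eqref{colour} or a split pair of height at most $t-\rho$. Either leads to a violation.
\end{proof}

\section{Hardness of Finding a Twisted Square}\label{sec:grid}

Let $\Gamma=\mathrm{GL}_6(\mathbb F_2)$. For $i\ne j$, let $E_{ij}$ be the identity matrix with an extra $1$ in position $(i,j)$, and put $\sigma=E_{12}$. Direct the edges of a square grid rightwards and upwards, and label them by elements of $\Gamma$. A square is \emph{flat} if $\text{bottom}\cdot\text{right}=\text{left}\cdot\text{top}$, and \emph{twisted} otherwise.

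\begin{problem}\textbf{(Twisted Square)}\\
\textbf{Given:} A circuit labelling the edges of an $N\times N$ grid, with $N$ in binary. Every boundary edge has label $1$, except that the first edge of the top side has label $\sigma$.\\
\textbf{Find:} A twisted square.
\end{problem}

If all squares were flat, all rows would have the same product. So a solution exists.

\begin{theorem}\label{gridhard}
Every problem in \FR\ reduces to Twisted Square.
\end{theorem}

Fix a problem in \FR, an input, and an Inspector who never repeats a query.

\subsection{Words and Derivations}

Our \emph{words} over $\Gamma$ may be exponentially long. Each has a short name, from which its length and any one letter can be computed in polynomial time. The word $U^{-1}$ is $U$ reversed with each letter inverted, and $[U,V]=UVU^{-1}V^{-1}$. The following equations are \emph{basic}:
\begin{itemize}
\item $UU^{-1}\sim{}$the empty word;
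\item $UV\sim VU$, if every letter of $U$ commutes with every letter of $V$;
\item $gUg^{-1}\sim U'$, where $U'$ is obtained by conjugating each letter of $U$ by $g\in\Gamma$;
\item any equation of bounded length that holds in $\Gamma$.
\end{itemize}
An equation $U\sim V$ \emph{follows} from some others if $U$ can be turned into $V$ in boundedly many steps, each replacing a factor according to one of those equations or a basic one, in either direction. Any fixed deduction in group theory has this form, with long words treated as single symbols.

A \emph{derivation} is a tree of equations of bounded degree and polynomial depth. Each equation follows from its children, or is a leaf designated as an \emph{assumption}. We require that the children and the rewriting steps at a node be computable in polynomial time.

\begin{lemma}\label{diagram}
From a derivation of $1\sim\sigma$ one can construct an instance of Twisted Square in which every twisted square identifies an assumption in polynomial time.
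\end{lemma}

\begin{proof}
A \emph{diagram} for $U\sim V$ is a labelled rectangle with trivial left and right sides, whose bottom and top read $U$ and $V$, padded on the right with $1$'s.

One row of flat squares can swap two adjacent commuting letters $g,h$: label the vertical edge between them $g^{-1}h$. In particular, letters can be shifted past $1$'s. One row can also turn a factor $gUg^{-1}$ into $1U'1$: label its interior vertical edges $g^{-1}$. In particular, $g$ and $g^{-1}$ can be cancelled across a run of $1$'s. A true equation of bounded length takes one row as well. So every basic equation has an explicit flat diagram.

For an assumption, use one row with trivial vertical labels. For a step $PUQ\to PVQ$, shift $Q$ to the right, insert the diagram for $U\sim V$, and shift $Q$ back. Stack the steps at each node.

Let $L$ bound all word lengths. By padding, a subderivation of depth $r$ receives width exactly $W_r=(r+1)L$ and height exactly $H_r=C(H_{r-1}+LW_r)$, where $H_0=CL^2$ and $C$ is a constant. Both are $2^{\mathrm{poly}}$. The label of an edge is found by descending one branch of the derivation. For a twisted square, this descent ends at an assumption. Finally, pad the rectangle to a square.
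\end{proof}

\subsection{Boolean Algebra on Words}

\emph{Terms} are built from $0$ and $1$ by $+$ and $\cdot$. Each closed formula $\varphi$ has a term $\langle\varphi\rangle$. For an atom it is the atom's value. We translate $\neg,\wedge,\vee$ by $1+a$, $ab$, $a+b+ab$, and treat a quantifier as the conjunction or disjunction of its two instances. We only use terms obtained from these by polynomially many further operations. They have polynomial depth and short names.

For distinct $i,j,k\in[6]$, define words by
\[
W_{ijk}(0)=1,\quad W_{ijk}(1)=E_{ij},\quad W_{ijk}(a+b)=W_{ijk}(a)W_{ijk}(b),\quad W_{ijk}(ab)=[W_{ikj}(a),W_{kji}(b)].
\]
The two instances of a quantifier give words of equal length, so lengths and letters are computable in polynomial time. The letters of $W_{ijk}(a)$ involve only the coordinates $i,j,k$.

Write $a\approx b$ for $W_{123}(a)\sim W_{123}(b)$. Conjugating by a permutation matrix gives the same equation for any other triple. Hence $\approx$ is respected by $+$ and $\cdot$.

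\begin{lemma}\label{ring}
Substituting terms into any fixed identity of Boolean rings gives an equation that has a derivation without assumptions.
\end{lemma}

\begin{proof}
We use the identities $[uv,w]=u[v,w]u^{-1}[u,w]$ and $[u,vw]=[u,v]\,v[u,w]v^{-1}$. Suppose that $u$ commutes with $w$, and that $t=[v,w]$ commutes with both $w$ and $s=[u,v]$. Then $utu^{-1}=[sv,w]=t[s,w]$, and therefore
\begin{equation}\label{exchange}
[[u,v],w]=[u,[v,w]] .
\end{equation}

Call pairs $(i,j)$ and $(k,l)$ \emph{compatible} if $j\ne k$ and $i\ne l$. Call a term $a$ \emph{regular} if the following boundedly many equations have been derived.
\begin{enumerate}
\item[(R1)] $W_{ijk}(a)\sim W_{ijl}(a)$. We then write $a_{ij}$ for either word.
\item[(R2)] $a_{ij}$ commutes with $E_{kl}$ for compatible pairs.
\item[(R3)] $[a_{ij},E_{jk}]\sim a_{ik}\sim[E_{ij},a_{jk}]$ for distinct $i,j,k$.
\end{enumerate}
For $0$ and $1$ these equations are basic. Note that (R3) says $a1\approx a\approx1a$. Now let $a,b,c$ be regular. Below, $r$ always denotes an index not otherwise in use.

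\emph{Commutation.} We claim that $a_{ij}$ commutes with $b_{kl}$ for compatible pairs. If the pairs are disjoint, use the two remaining indices as their third indices; the words then commute letter by letter. If $k=i$ and $l\ne j$, write $b_{il}\sim[E_{ir},b_{rl}]$, and note that $a_{ij}$ commutes with both entries. If $l=j$ and $k\ne i$, use $b_{kj}\sim[b_{kr},E_{rj}]$. If the pairs are equal, use $b_{ij}\sim[E_{ir},b_{rj}]$ and the previous case.

\emph{Products.} For distinct $i,k,l,j$, apply~\eqref{exchange} to $a_{ik},E_{kl},b_{lj}$. This gives $[a_{il},b_{lj}]\sim[a_{ik},b_{kj}]$, which is (R1) for $ab$. Writing $(ab)_{ij}\sim[a_{ir},b_{rj}]$ now shows that $(ab)_{ij}$ commutes with $c_{kl}$ for all compatible pairs. The case $c=1$ is (R2).

Next take distinct $i,k,l,j$ again. By what we just showed, $(bc)_{kj}$ commutes with $c_{lj}$, $a_{ir}$ and $b_{rl}$, and hence with $(ab)_{il}$. So~\eqref{exchange} applies to $a_{ik},b_{kl},c_{lj}$ and gives
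\[
[(ab)_{il},c_{lj}]\sim[a_{ik},(bc)_{kj}] .
\]
For the triples $(a,b,1)$ and $(1,a,b)$ this is (R3) for $ab$. Thus products are regular, and the displayed equation says $(ab)c\approx a(bc)$.

\emph{Sums.} (R1) and (R2) for $a+b$ are immediate. The two commutator identities and the commutation claim give
\[
[a_{ik}b_{ik},c_{kj}]\sim(ac)_{ij}(bc)_{ij},\qquad[c_{ik},a_{kj}b_{kj}]\sim(ca)_{ij}(cb)_{ij}.
\]
These are the distributive laws, and for $c=1$ they are (R3).

By induction on depth, every term is regular. Addition is associative, has unit $0$, and is commutative by the commutation claim. Also $a0\approx0\approx0a$ and $a+a\approx a(1+1)\approx0$. So the axioms of a ring of characteristic two are derivable.

The law $ab\approx ba$ follows by induction on $a$, because the elements commuting with $b$ form a subring. The law $aa\approx a$ follows by induction too, because in a commutative ring of characteristic two the idempotents form a subring. Each induction has polynomial depth and uses a fixed deduction at each step. Finally, a fixed Boolean identity follows from boundedly many instances of these laws.
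\end{proof}

\begin{proof}[Proof of Theorem~\ref{gridhard}]
To the answer ``$\varphi$ is true'' assign the \emph{literal} $\langle\varphi\rangle$, and to the opposite answer assign $1+\langle\varphi\rangle$. For a partial run $\tau$ of the Inspector, let $c_\tau$ be the product of its literals in order, with $c_\emptyset=1$. We derive $c_\tau\approx0$ by backward induction.

If the Inspector asks another query, then $c_\tau\approx c_{\tau0}+c_{\tau1}$ by Lemma~\ref{ring}, and both summands are $\approx0$.

If she outputs a violation, the product of its at most three literals is $\approx0$ by Lemma~\ref{ring}. For each literal $\ell$ of $\tau$, induction along $\tau$ gives $c_\tau\ell\approx c_\tau$. Hence $c_\tau\approx0$.

If she outputs a solution, we take $c_\tau\approx0$ as an assumption.

At the root we obtain $1\approx0$, that is, $\sigma\sim1$. Every assumption names a run that outputs a solution, so Lemma~\ref{diagram} completes the proof.
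\end{proof}

\section{Hardness of Finding a Better Division}\label{sec:hard}

Fix an instance of Twisted Square, padded so that $N$ exceeds a suitable constant. Scale the grid to the unit square, with vertical coordinate $z$ and horizontal coordinate $w$. Every parameter below that is chosen ``large'' or ``small'' has polynomially many bits and is computed from the parameters chosen before it.

\subsection{Landscapes}

For a function $G$ on a compact set $Z$, define its \emph{slope} at $x\in Z$ as
\[
\slope G(x)=\liminf_{x'\to x,\ x'\in Z}\frac{G(x')-G(x)}{|x'-x|}.
\]
If $Z$ is a polytope and $G$ is Lipschitz and directionally differentiable, this is the least derivative in a feasible unit direction.

Each of our domains comes with an explicit affine map to the $(z,w)$-plane. A point is \emph{revealing} if its image is within $O(1/N)$ of a twisted square. The implied constant will grow a bounded number of times. From a good approximation of a revealing point, we find a twisted square by testing $O(1)$ candidates.

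A continuous function $G$ on $Z$ with marked points $\ba,\bb$ is a \emph{landscape} with tolerance $\eta>0$ if
\begin{enumerate}
\item[(L1)] $\slope G(\ba)\ge\eta$ and $\slope G(\bb)\ge\eta$;
\item[(L2)] $G(\bb)\le G(\ba)-\eta$;
\item[(L3)] every $x\ne\ba$ with $\slope G(x)\ge-\eta$ and $G(x)\ge G(\ba)-\eta$ is revealing.
\end{enumerate}
All our tolerances are at least $2^{-\mathrm{poly}}$, and a tolerance may always be decreased. A $\Lambda$-bi-Lipschitz change of coordinates divides it by at most $\Lambda$. Call a function \emph{negligible} if its absolute value and its Lipschitz constant are at most $\eta/4$. Adding a negligible function leaves a landscape with tolerance $\eta/2$.

\begin{lemma}\label{retract}
Let $G$ be continuous on a compact set $Z$, and let $R:Z\to Z'$ be a continuous retraction onto a subset. Suppose that at each $x\notin Z'$, the restriction of $G$ to the fibre $R^{-1}(Rx)$ has slope less than $-\eta$. If $G$ is a landscape on $Z'$ with tolerance $\eta$, then it is one on $Z$.
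\end{lemma}

\begin{proof}
Conditions (L2) and (L3) are immediate. A minimizer of $x'\mapsto G(x')+\eta|x'-x|$ on the fibre of $x$ has slope at least $-\eta$ in that fibre, so it is $Rx$. Thus $G(x)\ge G(Rx)+\eta|x-Rx|$. As $x\to\ba$, we get
\[
G(x)-G(\ba)\ge(\eta-o(1))\,(|Rx-\ba|+|x-Rx|)\ge(\eta-o(1))\,|x-\ba|.
\]
The same holds at $\bb$, which proves (L1).
\end{proof}

To obtain positive slope at two points at once, we use the \emph{pin}
\[
\Pi_{\ba,\bb}(x)=\sum_{j:\,\ba_j=\bb_j}|x_j-\ba_j|+\sum_{j:\,\ba_j\ne\bb_j}\Big(|x_j-\ba_j|+|x_j-\bb_j|-\frac{(x_j-\ba_j)(x_j-\bb_j)}{|\ba_j-\bb_j|}\Big).
\]
At both $\ba$ and $\bb$, its derivative in direction $v$ is $\sum_j|v_j|$. Call a function \emph{kinked quadratic} if it is a rational quadratic polynomial plus a rational separable convex piecewise linear function with polynomially many kinks. The pin is kinked quadratic.

\subsection{A Landscape in Five Dimensions}

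We use the step function
\[
S(t)=2(t^+)^2-4((t-\tfrac12)^+)^2+2((t-1)^+)^2 .
\]
It is $0$ for $t\le0$ and $1$ for $t\ge1$. Its derivative is nonnegative and Lipschitz, and $S'^2=8\min(S,1-S)$.

\paragraph{Moving tubes.} Let $\mathcal Y$ be the space of $64$-point subsets of $\R^3$ with pairwise distances greater than $2$. The corresponding space of ordered tuples is open in $\R^{192}$. By dilation it is homotopy equivalent to a complement of subspaces of codimension three, so it is simply connected. Hence $\pi_1(\mathcal Y)$ is the symmetric group. Fix a rational base point $P_0$ and identify its points with $\mathbb F_2^6$, which embeds $\Gamma$ in $\pi_1(\mathcal Y)$. Number the points so that $\sigma$ exchanges points $1$ and $2$.

For each $g\in\Gamma$ choose a rational polygonal loop $\omega_g$ representing $g$, with $\omega_1$ constant. The four loops around a flat square extend to a map $[0,1]^2\to\mathcal Y$. There are only finitely many labelled flat squares. So we may take all these maps to be piecewise bilinear, with rational vertices, on one fixed subdivision. Reparametrize each coordinate of each cell by $S$, and do the same for the loops. The maps now have Lipschitz derivatives, and their normal derivatives vanish on the boundary.

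For $P\in\mathcal Y$ and $v\in\R^3$, put
\[
\kappa_P(v)=3-4\sum_{u\in P}\big(1-S(|v-u|^2)\big).
\]
The set $\{\kappa_P\le0\}$ consists of $64$ disjoint balls. Where $0\le\kappa_P\le1$, the gradient of $\kappa_P$ is bounded away from zero. Write $\kappa_0=\kappa_{P_0}$.

We define $h(z,w,v)$ for $0\le w\le1$. Over a flat square, let it be $\kappa_P(v)$, where $P$ is given by the rescaled map of that square. Over a twisted square, in local coordinates $(z',w')\in[0,1]^2$, interpolate the four boundary functions by
\[
(1-S(z'))\,h_{\rm bottom}+S(z')\,h_{\rm top}+(1-S(w'))\,h_{\rm left}+S(w')\,h_{\rm right}-\kappa_0 .
\]
For $z\le0$, let $h=\kappa_0$. For $z\ge1$, let $h=\kappa_P$ with $P=\omega_\sigma\big((N-(N-1)S(z-1))\,w\big)$, where the loop is constant after time $1$. This stretches the one nontrivial top edge over the whole side. All pieces agree to first order where they meet. At $w=0$ and $w=1$ they agree to first order with $\kappa_0$.

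\paragraph{Closing the tubes.} Write $x=(w,v)\in\R^4$. In the slab $-1\le w\le2$, the set $\{\kappa_0(v)\le0\}$ consists of $64$ straight tubes. On the left, close tube $1$ with a convex cap and join all other tubes to one ball. On the right, join tubes $1$ and $3$ to one ball and close every other tube with a convex cap. These connections form a tree. The union is therefore a boundary connected sum of balls, and we take it to be a smoothly embedded closed $4$-ball.

Write this ball as $\{h^-\le0\}$. Here $h^-$ is $C^1$, has $0$ as a regular value, equals $\kappa_0$ in the slab, and equals $3$ outside a compact set. Put $h(z,x)=h^-(x)$ for $w\notin[0,1]$. Then $h(z,\cdot)=h^-$ for $z\le0$, and $h(z,\cdot)$ is a fixed function $h^+$ for $z\ge2$. Neither $h^-$ nor $h^+$ depends on the instance.

By the disc theorem~\cite{Pal60}, a compactly supported diffeomorphism of $\R^4$ takes any smoothly embedded closed $4$-ball to the unit ball. Apply it to $\{h^-\le0\}$, and let $g^-$ be the pullback of $|x|^2$.

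In $\{h^+\le0\}$, the tube that starts at position $1$ ends at position $2$. It is capped at both ends, so it is a connected component. Let $u(w)$ be its centre line, and let $a^\circ=(-\frac12,u(0))$. Near this component put
\[
g^+(w,v)=(w+\tfrac12)^2+|v-u(w)|^2 .
\]
The only critical point of this expression is $a^\circ$. The shear $v\mapsto v-u(w)$ makes the component convex, and then the radial direction increases both $g^+$ and $h^+$ on its boundary. Using piecewise polynomial cutoffs, extend $g^+$ so that $g^+<-1$ near the rest of $\{h^+\le0\}$, and $g^+=|x-b^\circ|^2-2$ near one rational point $b^\circ$ of the rest with $h^+(b^\circ)<0$.

Take a large constant cube $B\subset\R^4$ with integer corners, centred at the origin. Multiply $h$ by a large constant, so that the \emph{band} $\{0\le h\le1\}$ is thin. There is then a constant $c>0$ for which the following hold. Here $A$ is the component of $\{h^+\le1\}$ containing $a^\circ$.
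\begin{enumerate}
\item[(H1)] $|\nabla_xh|\ge c$ in the band, except over twisted squares.
\item[(H2)] On $\partial B$ we have $h>1$ and $\nabla g^-(x)\cdot x\ge c$.
\item[(H3)] $|\nabla g^-|\ge c$ where $h^-\ge0$. In the band of $h^-$, $|\nabla g^-+t\nabla h^-|\ge c$ for all $t\ge0$.
\item[(H4)] On $A$, the displayed formula for $g^+$ holds. In the band part of $A$, $|\nabla g^++t\nabla h^+|\ge c$ for all $t\ge0$. On the rest of $\{h^+\le1\}$, $g^+<-1$.
\end{enumerate}
These properties survive small $C^1$ changes of $g^-$ and $h^-$ on $B$. So we may take $g^-$ to be a rational polynomial. We may also replace $h^-$, for $w\notin[0,1]$, by a rational polynomial glued in with a cutoff inside the slab. Now $h$ and its gradient can be evaluated exactly in polynomial time. The gradient has size $O(N)$ and Lipschitz constant $O(N^2)$.

\paragraph{The function.} Put $\varepsilon=N^{-2}$, $\ba=(3,a^\circ)$ and $\bb=(3,b^\circ)$. On $[-2,4]\times B$, let $s=S(h(z,x))$ and
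\[
f(z,x)=(1-s)\big((z-3)^2+\varepsilon g^+(x)\big)+s\big((z+1)^2+30+\varepsilon g^-(x)\big).
\]

\begin{lemma}\label{smooth}
The function $f+\varepsilon^3\Pi_{\ba,\bb}$ is a landscape with tolerance $\varepsilon^3/2$.
\end{lemma}

\begin{proof}
Near $\ba$ we have $f=(z-3)^2+\varepsilon|x-a^\circ|^2$. Near $\bb$ we have $f=(z-3)^2+\varepsilon|x-b^\circ|^2-2\varepsilon$. This gives (L1) and (L2). Moreover, in a neighbourhood $U$ of $\ba$ of constant radius, moving towards $\ba$ decreases $f$ and decreases the pin at a rate above $1/2$. So every point of $U\setminus\{\ba\}$ has slope less than $-\varepsilon^3/2$.

Let $(z,x)$ satisfy the two inequalities in (L3), and suppose it does not lie over a twisted square. Then $\slope f\ge-O(\varepsilon^3)$ and $f\ge-O(\varepsilon^3)$ at this point. We must show that it is $\ba$. Put $t=S'(h)\,(8z+22+\varepsilon(g^--g^+))$, where the second factor lies in $[5,55]$. Then
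\[
\partial_zf=2(z-3+4s)+t\,\partial_zh,\qquad\nabla_xf=t\,\nabla_xh+\varepsilon\big((1-s)\nabla g^++s\nabla g^-\big).
\]
At $z=-2$ and $z=4$, moving inwards decreases $f$ at rate at least $2$. On $\partial B$, moving $x$ towards the origin decreases $f$ at rate $\Omega(\varepsilon)$, by (H2). So the point is interior and $|\nabla f|=O(\varepsilon^3)$.

Outside the band $t=0$. Inside it, (H1) and the formula for $\nabla_xf$ give $t=O(\varepsilon)$. Hence $\min(s,1-s)=O(\varepsilon^2)$. The formula for $\partial_zf$ now gives $z-3+4s=O(\varepsilon N)=O(1/N)$.

If $1-s=O(\varepsilon^2)$, then $z$ is close to $-1$, so $h=h^->0$. But $t\nabla h^-+\varepsilon\nabla g^-=O(\varepsilon^3)$, contrary to (H3).

If $s=O(\varepsilon^2)$, then $z$ is close to $3$, so $h=h^+<1$ and $\partial_zh=0$. Thus $z-3=O(\varepsilon^2)$ and $f=\varepsilon g^+(x)+O(\varepsilon^2)$. The lower bound on $f$ and (H4) force $x\in A$. Since $t\nabla h^++\varepsilon\nabla g^+=O(\varepsilon^3)$, (H4) shows that $x$ is outside the band and $|\nabla g^+(x)|=O(\varepsilon^2)$. So the point lies in $U$, and it equals $\ba$.
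\end{proof}

\subsection{A Quadratic Landscape}

From now on $x$ denotes the whole argument of a landscape. A \emph{squaring circuit} is a sequence of gates $s_k=(t_k^+)^2$, where $t_k$ is a rational affine function of $x,s_1,\dots,s_{k-1}$. Its output is an affine function $o(x,s)$. Such circuits compute $S$, squares and products. They compute the NAND gate as $1-uv$, which maps $[0,1]^2$ into $[0,1]$.

\begin{lemma}\label{circuit}
One can construct a squaring circuit whose output differs negligibly from $f$, and in which $|t_k|\le1/2$ throughout the domain.
\end{lemma}

\begin{proof}
Let $\beta(u)=S(3u+2)-S(3u-1)$. It vanishes for $|u|\ge2/3$, and its integer translates sum to $1$. Let $M$ be large. For $c\in\mathbb Z^5$ with $c/M$ in the domain, let $\ell_c$ be the tangent affine function of $f$ at $c/M$, with coefficients rounded to within $M^{-2}$. Put
\[
\tilde f(x)=\sum_c\ell_c(x)\prod_{i=1}^5\beta(Mx_i-c_i).
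\]
Where a term is nonzero, $\ell_c-f$ is $O(N^2/M^2)$ and has gradient $O(N^2/M)$. So $\tilde f-f$ and its gradient are $O(N^2/M)$, which is negligible.

At most one term is nonzero in each of the $32$ parity classes of $c$. To compute it, find the nearest integer $c_i$ of the required parity to $u=Mx_i$ by binary search. This compares $u$ with integers $\theta$ of the other parity, each an affine function of the earlier outcomes. Use $S(3(u-\theta)+\frac12)$ as the outcome, and attach to it the flag $S(6(u-\theta)-1)+S(6(\theta-u)-1)$. A Boolean circuit computes the coefficients of $\ell_c$ from the outcomes. Multiply the resulting term by all the flags.

If some comparison has $|u-\theta|\le1/6$, consider the first such comparison. Its flag is $0$, and the true term is $0$ as well. Otherwise all outcomes are correct bits. If the true term is then nonzero, every comparison has $|u-\theta|\ge1/3$, so every flag is $1$. The circuit therefore computes $\tilde f$ exactly. All its values are at most $2^{\mathrm{poly}}$, and rescaling the gates gives $|t_k|\le1/2$.
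\end{proof}

We next approximate a square by folding. Let $r_1,\dots,r_K$ be reals with $|r_l-2^{-l}|\le8^{-K}$. Define
\[
u_1=t^+-r_1,\qquad u_l=|u_{l-1}|-r_l\quad(l\ge2),\qquad\sq(t)=\sum_{l=1}^K(2^{1-l}u_l+4^{-l}).
\]

\begin{lemma}\label{fold}
The function $\sq$ is $2$-Lipschitz on $\R$. On $[-1,1]$, the absolute value and the Lipschitz constant of $\sq(t)-(t^+)^2$ are $O(2^{-K})$. If one $u_l$ is lowered by $\theta>0$ from an arbitrary value, and the later ones follow their formulas, then the sum falls by at least $2^{1-K}\theta$.
\end{lemma}

\begin{proof}
Each $u_l$ is a $1$-Lipschitz function of its predecessor. This gives the first claim. It also gives the last, since $2^{1-l}-\sum_{l<l'\le K}2^{1-l'}=2^{1-K}$. Squaring the recurrences and summing gives $(t^+)^2=u_K^2+\sum_l(2r_lu_l+r_l^2)$. On $[-1,1]$ we have $|u_l|\le2^{-l}+l8^{-K}$, and the second claim follows.
\end{proof}

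\begin{lemma}\label{polytope}
One can construct a kinked quadratic landscape on a rational polytope, with rational marked points.
\end{lemma}

\begin{proof}
For each gate $k$ of the circuit, introduce variables $u_{k1},\dots,u_{kK}$ with constraints
\[
u_{k1}\ge t_k^+-\tfrac12,\qquad u_{kl}\ge|u_{k,l-1}|-2^{-l}\quad(l\ge2),\qquad u_{kl}\le U_k .
\]
Now let $s_k$ stand for $\sum_l(2^{1-l}u_{kl}+4^{-l})$, and let $t_k$ stand for the gate's affine function of $x$ and the earlier $s$. Introduce a second such chain for $-t_k$, with sum $s'_k$.

The constraints imply $|s_k|\le2U_k+1$. So we can choose $U_1,U_2,\dots$ in turn, independently of $K$, such that $U_k\ge1+|t_k|$ always holds. Then each lower bound is below the corresponding upper bound. On the resulting polytope $Z$, put
\[
G=o(x,s)+\varepsilon^3\Pi_{\ba,\bb}(x)+\sum_kA_k\,(s_k+s'_k-t_k^2).
\]
Let $Z'$ be the set where all lower bounds are tight. It is the graph of a Lipschitz function of $x$. Let $R$ be the retraction onto $Z'$ that keeps $x$ fixed.

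At a point outside $Z'$, take the last gate $k$ that has a slack variable. Take the last slack variable in one of its chains, and lower it by a small $\theta$. Let the rest of that chain and all later gates follow their lower bounds. By Lemma~\ref{fold}, $s_k$ or $s'_k$ falls by some $\theta'\ge2^{1-K}\theta$. The output and each later bracket change by at most $\Lambda\theta'$, where $\Lambda=2^{\mathrm{poly}}$ does not depend on $K$ or on the weights. Choose $A_k=1+\Lambda(1+\sum_{k'>k}A_{k'})$. Then $G$ falls by at least $\theta'$, while the point moves by at most $2^{\mathrm{poly}}\theta$. So the slope in the fibre is at most $-2^{-\mathrm{poly}}$.

On $Z'$ we have $s_k=\sq(t_k)$ and $s'_k=\sq(-t_k)$. The function $(t^+)^2$ has a Lipschitz derivative. So Lemma~\ref{fold} and induction on $k$ show that $s_k$ differs from the exact gate value by a function of $x$ with absolute value and Lipschitz constant at most $2^{\mathrm{poly}-K}$. The same bound holds for each bracket. The polynomial does not depend on $K$. For a sufficiently large polynomial $K$, the restriction of $G$ to $Z'$, as a function of $x$, is thus a negligible perturbation of the landscape given by Lemmas~\ref{smooth} and~\ref{circuit}. Lift the marked points to $Z'$ and apply Lemma~\ref{retract}.
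\end{proof}

\begin{lemma}\label{box}
One can construct a kinked quadratic landscape on a rational box, with rational marked points.
\end{lemma}

\begin{proof}
After adding slack variables, the polytope is $Z=\{x\in B:Ax=c\}$ for a box $B$. We will replace the equations by a penalty. First we make sure that this does not move the marked points.

Linearize the quadratic part of $G$ at $\ba$. By (L1), $\ba$ minimizes the resulting convex function on $Z$. Linear programming duality gives a rational vector $\xi_\ba$ such that $G+\xi_\ba\cdot(Ax-c)$ has nonnegative slope at $\ba$ on all of $B$. Obtain $\xi_\bb$ in the same way. Let $\xi(x)$ be affine with $\xi(\ba)=\xi_\ba$ and $\xi(\bb)=\xi_\bb$. Put
\[
G_1=G+\xi(x)\cdot(Ax-c)+\eta\,\Pi_{\ba,\bb},\qquad G_2=G_1+P\,|Ax-c|^2 .
\]
For small $\eta$, the function $G_1$ is a landscape on $Z$ with tolerance $\eta$, and it has slope at least $\eta$ at both marked points on all of $B$. So $G_2$ satisfies (L1) and (L2) on $B$ for every $P>0$.

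Write $G_1=Q+\psi$, with $Q$ quadratic and $\psi$ separable and convex. Let $L\ge1$ bound the Lipschitz constants of $G_1$ and $\nabla Q$ on $B$. The function $G_2+\frac L2|x|^2$ is convex. Hence at distance $r$ along any ray from $\ba$, the one-sided derivatives of $G_2$ are at least $\eta-Lr$. So, whatever $P$ is,
\begin{equation}\label{isolated}
0<|x-\ba|\le\eta/(4L)\quad\Longrightarrow\quad\slope G_2(x)<-\eta/2 .
\end{equation}

Let $x$ satisfy the inequalities of (L3) for $G_2$ with tolerance $\eta/2$. For any $x'\in Z$, differentiating towards $x'$ gives
\begin{equation}\label{residual}
2P\,|Ax-c|^2\le(L+1)\,|x-x'| .
\end{equation}
In particular $|Ax-c|\le2^{\mathrm{poly}}/\sqrt P$. The kinks of $\psi$ and the faces of $B$ divide $B$ into cells. Let $C$ be the smallest closed cell containing $x$. For large $P$, Fact~\ref{hoffman} gives $x'\in C\cap Z$ with $|x-x'|\le2^{\mathrm{poly}}/\sqrt P$. By~\eqref{residual}, the penalty at $x$ satisfies a bound of the same form. So $G_1(x')\ge G_1(\ba)-\eta$.

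Let $v$ be a unit direction that is feasible for $Z$ at $x'$. It is feasible for $B$ at $x$, and $Av=0$. Also $\psi'(x;v)\le\psi'(x';v)$, because $x'\in C$ implies $\partial\psi(x)\subseteq\partial\psi(x')$. Thus $G_1'(x';v)\ge G_2'(x;v)-L|x-x'|\ge-\eta$.

By (L3) for $G_1$, either $x'$ is revealing or $x'=\ba$. In the first case $x$ is revealing. In the second case~\eqref{isolated} gives $x=\ba$.
\end{proof}

\subsection{The Market}\label{market}

\paragraph{Difference constraints.} Rescale the landscape of Lemma~\ref{box} so that its box lies in $[-\frac13,\frac13]^\nu$. Add a coordinate $x_0=0$, and call $x_0,\dots,x_\nu$ the \emph{main} variables. Writing $\bar x$ for their mean, put
\[
V(x)=\frac12\sum_{j=0}^\nu(x_j-\bar x)^2=\frac1{2(\nu+1)}\sum_{0\le j<k\le\nu}(x_j-x_k)^2 .
\]
Every quadratic form in $x_1,\dots,x_\nu$ is a linear combination of these squared differences. After multiplying $G$ by a small positive number, we can therefore write
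\[
G=\text{affine}+\sum c\,(x_j-\theta)^++\sum_{j\ne k}c_{jk}\big((x_j-x_k)^+\big)^2-V(x).
\]
The first sum runs over the kinks inside the box, and all coefficients $c$ and $c_{jk}$ are positive.

For each kink, introduce a variable $y\ge\max(x_j-\theta,x_0)$ and replace its term by $cy$. For each ordered pair $(j,k)$, introduce variables $y_l,y'_l$ for $l\in[K]$, with
\begin{align*}
y_1&\ge\max(x_j,x_k)-r_1,& y'_1&\le x_k,\\
y_l&\ge\max(y_{l-1},y'_{l-1})-r_l,& y'_l&\le\min(y_{l-1},y'_{l-1})\qquad(l\ge2).
\end{align*}
Replace $((x_j-x_k)^+)^2$ by $\sum_l(2^{1-l}(y_l-y'_l)+4^{-l})$. When these constraints are tight, $y_l-y'_l$ is the number $u_l$ of Lemma~\ref{fold} for $t=x_j-x_k$. For a sufficiently large polynomial $K$, the tight points thus carry a negligible perturbation of $G$.

Each constraint bounds the difference of two variables. Bound every other ordered difference by $10$. Tight points satisfy these bounds, as their coordinates lie in $[-2,2]$.

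Let $Rx$ be the tight point with the same main variables as $x$. Remove the slacks from last to first, ignoring the bounds of $10$. By Lemma~\ref{fold}, this shows $G(x)-G(Rx)\ge2^{-\mathrm{poly}}|x-Rx|$. The fibres of $R$ are convex, and $G$ is affine on them. So Lemma~\ref{retract} applies. Naming all variables $x_j$ and dropping a constant, we obtain a landscape
\begin{equation}\label{dc}
G(x)=\ell\cdot x-V(x)\quad\text{on}\quad Z=\{x:\ x_0=0,\ x_k-x_j\le\theta_{jk}\text{ for all }j,k\}.
\end{equation}
Here $\theta_{jj}=0$ and $\ell$ is rational. Since $x_0=0$, we may choose $\ell_0$ so that $\sum_j\ell_j=0$.

\paragraph{Adjusting the offsets.} Given any $\lambda=2^{-\mathrm{poly}}$, we can make every $\exp(\lambda\theta_{jk})$ rational, with $|\theta_{jk}|\le11$. This does not change $\ell$, and the tolerance keeps a lower bound independent of $\lambda$.

Indeed, the numbers $r_l$ and the bounds of $10$ may be moved slightly. So may the kinks and faces of the box. To see this, compose the box landscape with the coordinatewise piecewise linear map that sends the new positions to the old ones. If the moves are small, its slopes are close to $1$. The composition then differs negligibly from the function with the same coefficients and the moved kinks.

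By (L1), each coordinate of a marked point of the box is at a kink or a face; otherwise its slope would be at most $0$. So each coordinate of $\ba$ and $\bb$ in~\eqref{dc} is a signed sum of polynomially many offsets. Hence $\exp(\lambda\ba_j)$ and $\exp(\lambda\bb_j)$ are rationals computable in polynomial time.

\paragraph{Agents and chores.} There is one agent and one chore for each variable in~\eqref{dc}. We first choose a large power of two $C>\max_j|\ell_j|$, and then a much larger power of two $1/\lambda$. The unscaled earnings and the disutilities are
\[
e_j=\begin{cases}1/\lambda&\text{if $x_j$ is a main variable,}\\ C&\text{otherwise,}\end{cases}
\qquad d_{jk}=q_k\exp(\lambda\theta_{jk}),\quad\text{where }q_k=e_k-\ell_k>0 .
\]
Let $E=\sum_je_j=\sum_kq_k$. Parametrize log-prices by $y_k=\ln q_k+\lambda x_k$, with $x_0=0$. Let $Z^*$ be the cube $\{x:x_0=0,\ |x_k|\le30\}$, which contains $Z$ in its relative interior.

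\begin{lemma}\label{marketlandscape}
Every competitive price vector corresponds to a point of $Z^*$. On $Z^*$, the function $(E/\lambda)F$ is a landscape with marked points $\ba,\bb$.
\end{lemma}

\begin{proof}
In a competitive division, each chore $k$ is optimal for some agent $j$. So $x_k-\theta_{jk}\ge x_l-\theta_{jl}$ for all $l$. Hence all differences $x_l-x_k$ are at most $22$, which proves the first claim.

Up to an additive constant,
\[
\frac E\lambda F=\sum_je_j\max_k(x_k-x_j-\theta_{jk})+\ell\cdot x-\tilde V(x),\qquad
\tilde V(x)=\frac E\lambda\ln\sum_k\frac{q_k}E\exp(\lambda x_k)-q\cdot x .
\]
On $Z^*$ we have
\[
\partial_k\tilde V=\lambda q_k\Big(x_k-\sum_l\frac{q_l}Ex_l+O(\lambda)\Big).
\]
Up to errors of $2^{\mathrm{poly}}\lambda$, the pair $(\lambda q_k,q_k/E)$ equals $(1,1/(\nu+1))$ for main variables and $(0,0)$ for the others. Both $\tilde V$ and $V$ vanish at $0$. So $\tilde V-V$ is negligible once $\lambda$ is small compared with $1/C$. The first sum vanishes on $Z$, so $(E/\lambda)F$ is a landscape on $Z$.

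On $Z^*$, the function $\ell\cdot x-\tilde V$ then has a Lipschitz bound $L$ that does not depend on $C$. Let $R$ be the nearest-point projection onto $Z$. The first sum is convex. By Fact~\ref{hoffman}, it is at least $(C/H)\,|x-Rx|$. Choose $C>H(L+1)$. At any $x\notin Z$, moving towards $Rx$ then stays in the fibre and decreases $(E/\lambda)F$ at a rate above $1$. Lemma~\ref{retract} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Membership is Lemma~\ref{member}. For hardness, Theorem~\ref{gridhard} lets us start from Twisted Square. Construct the market above. It has equally many agents and chores, and its earnings are proportional to $1$ and to the power of two $1/(\lambda C)$.

The marked points give distinct rational price vectors. By (L1), the derivative of $F$ at each of them is positive in every non-constant direction. Lemma~\ref{potential}(d) therefore computes two connected competitive divisions. They complete the input of Better Division.

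Take any competitive division with smaller Nash disutility than both. Let $x\in Z^*$ be its point, so that $x_k=\lambda^{-1}\ln(p_kq_0/(p_0q_k))$. By Lemma~\ref{potential}(b), $x$ has nonnegative slope and a larger potential than $\ba$. By (L3), it is revealing. We approximate $x$ from the prices and test the $O(1)$ nearby squares, one of which is twisted.
\end{proof}

\end{document}
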